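# Distributed Omniscient Observers with Lying Agents: Optimal Connectivity at Polynomial Cost on Unknown Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed omniscient observers when up to $f$ of the $N$ agents transmit arbitrary false information. The graph is fixed and undirected, the agents share a clock, and all neighbors of an agent receive the same transmission from it. Consider detectable linear agents with nonzero input matrices, a known input bound and noise-free measurements of their own outputs. Every honest agent can estimate the states of all honest agents if and only if the graph is complete or $(2f+1)$-connected. Necessity is classical. The contribution is a deterministic observer that attains this threshold without knowing the graph or $f$, without cryptography, and at a cost polynomial in $N$ uniformly in $f$. No graph-robustness condition is needed. With relative measurements, $2f+1$ anchors and a known bound on output rates, the true outputs of the liars are recovered as well. In Nash equilibrium seeking for strongly monotone Lipschitz games with compact action sets, where neighbors observe each other's actions, false messages then have no long-run effect.

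## 1. Introduction

Cooperation beyond consensus often requires an agent to know the states of agents far away from it. Cao and Yin [1] introduced distributed omniscient observers for this purpose. Each agent of a multi-agent system (MAS) reconstructs the states of all agents, even under persistent inputs and without knowing the communication graph. Related observers for general linear plants are given in [2].

These observers require every agent to relay information truthfully. Yet the first application in [1] is a noncooperative game, where a player may profit from changing what the others believe. One liar is enough to prevent convergence (Remark 1).

Existing defenses without cryptography fall into three groups.

- **Methods that use the graph.** Dolev [3] showed that connectivity $2f+1$ is the threshold for reliable communication, using majority votes over known disjoint paths. Linear iterations reach the same threshold [4, 5], using the network model and a search over candidate sets of liars.
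- **Local filtering.** Discarding extreme values is cheap and needs no map of the network. It has been used for consensus [6], observers [7] and Nash equilibrium seeking [8]. It requires robustness-type conditions on the graph, which can fail even at connectivity $N/2$ [6].
- **Flooding with path records.** This reaches connectivity $2f+1$ on unknown graphs [9], but its worst-case cost is exponential, also after the improvements in [10].

Some of these methods tolerate liars that send different messages to different neighbors. This paper uses the *local broadcast* model, in which they cannot. It is the malicious-agent model of [4–6], is also studied in [11], and matches [1], where each agent shows a single estimate to its neighbors.

We show that, in this model, optimal connectivity, an unknown graph and polynomial cost are compatible. To our knowledge, no earlier method achieves all three without cryptography, even for the delivery of one bit. A solution using signatures is given in [12].

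The design rests on two arguments.

1. A token rule delivers one bit in $2N^3$ rounds without finding any path (Theorem 1). Each honest path contributes one unit of progress per round, while broadcast limits each liar to one unit of damage.
2. Routes built from the published neighbor lists need not have an honest majority, because liars can misreport links. However, an undetected corruption needs two consecutive liars on a route. Hence $f+1$ routes suffice to track a moving signal exactly, apart from a bounded number of interruptions (Theorem 2).

Several ingredients are borrowed. Moving tokens from full buffers to empty ones comes from local flow algorithms [13, 14]. Limiting an attacker's influence by bounded couplings appears in total-variation consensus [15]. Overhearing the next relay is the watchdog of [16], and discarding disputed links is dispute control [17]. Topology discovery under attack is studied in [18]. Exact tracking by a discontinuous injection follows [1, 2].

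### Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The componentwise set-valued sign is $\operatorname{Sgn}$, with $\operatorname{Sgn}(0)=[-1,1]$. The componentwise lower median is $\operatorname{med}$, taken to be zero for an empty list. If more than half of the entries of a list equal $a$, its median is $a$. Projection onto a closed convex set $\Omega$ is $\Pi_\Omega$.

## 2. Problem Setting and Review

### 2.1 Communication Graph and Lying Agents

Let $\mathcal G$ be an undirected graph on $\mathcal N=\{1,\dots,N\}$. Paths with the same endpoints are *disjoint* if they share no other node. Let $\kappa(\mathcal G)$ be the largest $k$ such that any two nonadjacent nodes are joined by $k$ disjoint paths. By Menger's theorem, this is the vertex connectivity of a noncomplete graph. For a complete graph, set $\kappa(\mathcal G)=\infty$.

Time is divided into common rounds $[kh,(k+1)h)$, with any fixed $h>0$. Each agent transmits a piecewise continuous real vector. It also transmits one digital packet per round, which arrives by the end of that round.

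**Assumption 1.** All neighbors of an agent receive the same transmission from it, without noise, and know the sender's index.

**Assumption 2.** There is a fixed set $\mathcal F$ of liars, with $|\mathcal F|\le f$. The agents in $\mathcal H=\mathcal N\setminus\mathcal F$ are honest and follow the prescribed rules.

**Assumption 3.** $\kappa(\mathcal G)\ge 2f+1$.

The liars may collude and may know the graph and all signals. An honest agent knows $N$, its own index, its neighbors' indices and the agent models. It does not know $\mathcal G$, $\mathcal F$ or $f$.

The honest agents obey

$$
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad x_i\in\mathbb R^{n_i}. \tag{1}
$$

Let $\hat x_{ij}$ be agent $i$'s estimate of $x_j$. An observer is *$f$-resilient omniscient* if

$$
\lim_{t\to\infty}\|\hat x_{ij}(t)-x_j(t)\|=0,\qquad \forall i,j\in\mathcal H, \tag{2}
$$

for all initial states, all admissible inputs and every behavior of at most $f$ liars.

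### 2.2 Revisiting the Observer for Truthful Agents

In the heterogeneous design of [1], the estimate of another agent evolves as

$$
\dot{\hat x}_{ij}=A_j\hat x_{ij}-\gamma_i\varepsilon_{ij}-\gamma_{is}\frac{\varepsilon_{ij}}{\|\varepsilon_i\|},
\qquad
\varepsilon_{ij}=\sum_k a_{ik}(\hat x_{ij}-\hat x_{kj}).
$$

Here $a_{ik}$ are the edge weights and $\varepsilon_i$ stacks the $\varepsilon_{ij}$, $j\ne i$. Both gains are positive, and $\dot\gamma_i$ is proportional to $\|\varepsilon_i\|^2$.

**Remark 1.** Let $i\ne j$ be honest, and let a single liar $b$ adjacent to $i$ transmit $\hat x_{bj}=x_j+c$, with $c\ne0$. If (2) held, then $\varepsilon_{ij}\to-a_{ib}c$ and $\gamma_i\to\infty$. For bounded $u_j$, the derivative of $c^\top(\hat x_{ij}-x_j)$ would then tend to infinity, contradicting (2). No amount of connectivity protects this observer.

## 3. Resilient Omniscient Observer Design

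### 3.1 Sending One Bit over an Unknown Graph

Suppose that agent $s$, honest or not, has announced a sign $\beta\in\{-1,1\}$ to its neighbors. The sign must reach an honest agent $i$ that is not adjacent to $s$. Set $K=4N$.

Every honest agent $u\notin\{s,i\}$ keeps an integer counter $q_{uv}$ for each link $uv$. Counters on links to the two endpoints are held fixed:

$$
q_{us}=\beta K,\qquad q_{ui}=0. \tag{3}
$$

All other links are *free*. Their counters start at zero and may become negative.

In each round, $u$ moves one token from its fullest link to its emptiest link. It does so by broadcasting two indices,

$$
a_u\in\arg\max_v q_{uv},\qquad b_u\in\arg\min_v q_{uv}, \tag{4}
$$

where $v$ ranges over its neighbors. For any agent $u$, including a liar, define

$$
\sigma_u(v)=\mathbf 1\{b_u=v\}-\mathbf 1\{a_u=v\}.
$$

A missing or malformed packet is read as $\sigma_u=0$. The free counters and a tally $Y$ at agent $i$, initially zero, are updated by

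$$
q_{uv}\leftarrow q_{uv}+\sigma_u(v)+\sigma_v(u),
\qquad
Y\leftarrow Y+\sum_{v\text{ adjacent to }i}\sigma_v(i). \tag{5}
$$

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $s$ and the honest agent $i$ are nonadjacent and joined by $2f+1$ disjoint paths. After $2N^3$ rounds of (3)–(5), the tally satisfies $\beta Y>0$.*

*The conclusion also holds if the undirected graph changes arbitrarily between rounds, with counters on absent links left unchanged. In that case the hypothesis on $s$ and $i$ is required in every round, honest agents must know their current neighbors, and honest neighbors of $s$ must know $\beta$.*

The proof is in Section 7.1. From here on, the graph is fixed.

To *publish* a bit string of agreed length, an agent announces it to its neighbors in one round. A malformed announcement is read as a fixed default string. One instance of (3)–(5) is then run for every bit and every possible receiver. A receiver adjacent to the sender ignores its tally and uses what it heard. Theorem 1 gives the following.

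**Corollary 1.** *Under Assumptions 1–3, all agents can publish $B$ bits each in $2N^3+1$ rounds, with packets of $O(BN^2\log N)$ bits. All honest agents obtain the same $N$ strings, namely those announced in the first round.*

A liar can publish false content, but all honest agents see the same content.

### 3.2 Relaying Time-Varying Signals

Publication has a delay, so it cannot by itself give (2) under persistent unknown inputs. It is used to maintain routes for continuous signals.

Suppose that each honest agent $j$ offers a locally absolutely continuous signal $r_j(t)\in\mathbb R^{d_j}$. A matrix $S_j$ and a gain $\gamma>0$ are known to all agents. Divide time into *epochs* $m=0,1,\dots$ of length $\Delta=(2N^3+1)h$.

**Public graph.** Each honest agent $u$ keeps a list $\mathcal L_u$, initially containing all its neighbors. All agents publish their lists at the start of every epoch. Let $\widehat{\mathcal G}_0$ be the complete graph. The graph $\widehat{\mathcal G}_{m+1}$ keeps those edges of $\widehat{\mathcal G}_m$ whose endpoints list each other in epoch $m$. By Corollary 1, all honest agents compute the same graph.

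**Routes.** In epoch $m\ge1$, consider an ordered pair $(j,i)$. If $ji$ is an edge of $\widehat{\mathcal G}_m$, that edge is the only route. Otherwise, the routes form a maximum family of disjoint paths from $j$ to $i$ in $\widehat{\mathcal G}_m$, selected by a fixed deterministic max-flow algorithm.

**Relay dynamics.** For this pair, each agent $u\ne i$ broadcasts a vector $z_u\in\mathbb R^{d_j}$. It is zero in epoch $0$ and whenever $u$ is on no route. Otherwise, let $\pi_u$ be the vector broadcast by its predecessor, with $\pi_j=r_j$. In each round,

$$
z_u(kh)=\pi_u(kh^-),\qquad
\dot z_u\in S_jz_u+\gamma\operatorname{Sgn}(\pi_u-z_u). \tag{6}
$$

**Test.** Let $v\ne i$ be a successor of $u$ on a route. In every round with $z_u(kh)=z_u(kh^-)$, agent $u$ checks that $z_v=z_u$ throughout the round. If the check fails, $u$ permanently removes $v$ from $\mathcal L_u$.

**Estimate.** Agent $i$ sets $\hat r_{ii}=r_i$ and, for $j\ne i$,

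$$
\hat r_{ij}=\operatorname{med}\{z_u:\ u\text{ immediately precedes }i\text{ on a route from }j\}. \tag{7}
$$

An agent may offer several signals. They have separate relay variables and tests, and share the public graph.

**Theorem 2.** *Under Assumptions 1–3, let $j$ be honest and suppose that*

$$
\|\dot r_j-S_jr_j\|_\infty\le\gamma\qquad\text{for almost all }t\ge t_0\ge0. \tag{8}
$$

*Among the epochs that start at or after $t_0+2\Delta$, all but at most $5|\mathcal F|N$ satisfy*

$$
\hat r_{ij}(t)=r_j(t)\quad\text{throughout the epoch},\qquad\forall i\in\mathcal H.
$$

*In particular, these estimates are exact after a finite time.*

The proof is in Section 7.2.

Each agent broadcasts at most $N\sum_jd_j$ real signals and $O(N^3\log N)$ bits per round. It updates $O(N^4)$ counters per round and solves at most $N^2$ max-flow problems per epoch. None of these bounds depends on $f$.

**Remark 2.** The liars can choose when the exceptional epochs occur. If $S_j=0$ and $t_0=0$, the error during those epochs can also be bounded.

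Consider one coordinate, and put $\delta=\gamma\Delta$ and $\xi_0=0$. In epoch $m$, let $j$ publish the sign $\beta_m$ of $e_m=r_j(m\Delta)-\xi_m$, and let all agents set $\xi_{m+1}=\xi_m+2\delta\beta_m$. Then

$$
|e_{m+1}|\le\max\{|e_m|-\delta,\,3\delta\}.
$$

For $m\ge|r_j(0)|/\delta$, the signal therefore stays in $[\xi_m-4\delta,\xi_m+4\delta]$ during epoch $m$. Projecting (7) onto this interval preserves exact estimates and bounds all other errors by $8\delta$.

### 3.3 Design for Heterogeneous Multi-Agent Systems

Suppose that each honest agent has its own input and output. Choose $L_j$ such that $A_j+L_jC_j$ is Hurwitz, and let agent $j$ offer the signal

$$
\dot r_j=A_jr_j+B_ju_j+L_j(C_jr_j-y_j). \tag{9}
$$

Use $S_j=A_j$ in (6), and set $\hat x_{ij}=\hat r_{ij}$.

In the converse below, an observer is any family of deterministic causal local systems. The only requirement is that finite interconnections of copies of them have solutions for all $t\ge0$, with transmissions as in Section 2.1.

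**Theorem 3.** *Consider (1) under Assumptions 1 and 2. Suppose that every $(A_j,C_j)$ is detectable and that the admissible inputs are those with $\|B_ju_j\|_\infty\le\bar u$, for a known $\bar u>0$.*

1. *If $\kappa(\mathcal G)\ge2f+1$, the observer of Section 3.2 with (9) and any $\gamma>\bar u$ is $f$-resilient omniscient. After a finite time, $\hat x_{ij}-x_j$ equals the exponentially decaying local error $r_j-x_j$, for all honest $i,j$.*
2. *If $\kappa(\mathcal G)\le2f$ and every $B_j\ne0$, no $f$-resilient omniscient observer exists, even with knowledge of $\mathcal G$ and $f$ and with unlimited resources.*

The proof is in Section 7.3. Part 2 adapts the classical cut argument [3, 7]. Since the design contains neither $\mathcal G$ nor $f$, one observer tolerates the largest possible number of liars on every graph.

### 3.4 Design with Relative Outputs

If only a liar measures its own output, nobody else can verify that output. Relative measurements remove this obstacle.

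Let all outputs lie in $\mathbb R^p$, and set $y_0=0$. Each honest agent $j$ has its own input and measures $y_j-y_k$ separately for every neighbor $k$. The *anchors*, forming a set $\mathcal R$, also measure $y_j-y_0$. Some anchors may be liars.

Let $\mathcal M_j$ be the list published by $j$ in epoch $0$. The index $0$ is added to it if $j$ declares itself an anchor through one extra published bit. Each honest agent offers the report

$$
\rho_j=(\rho_{jk})_{k=0}^N,\qquad
\rho_{jk}=\begin{cases}y_j-y_k,&k\in\mathcal M_j,\\0,&\text{otherwise.}\end{cases}
$$

Reports are relayed with $S_j=0$ and $\gamma=2\bar v$, where $\bar v$ bounds the output rates. Agent $i$ decodes its copies $\hat\rho_j$ in three steps.

1. Call a pair $jk$ of agents *confirmed* if $k\in\mathcal M_j$, $j\in\mathcal M_k$ and $\hat\rho_{jk}=-\hat\rho_{kj}$. For $j=i$ or a neighbor of $i$, set $D_j=y_j-y_i$. For any other $j$, take a maximum family of disjoint confirmed paths from $j$ to $i$. Let $D_j$ be the median of the sums of the reports along these paths.

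2. Set $E_i=0$ and $E_s=-\rho_{is}$ for $s\in\mathcal M_i$. For all remaining $s\in\{0,\dots,N\}$, set
   $$
   E_s=\operatorname{med}\{D_j-\hat\rho_{js}:\ s\in\mathcal M_j\}. \tag{10}
   $$

3. Set $\hat y_{is}=E_s-E_0$. Run (9) with $\hat y_{ii}$ in place of $y_i$, and offer its state as a second signal, as in Theorem 3.

**Theorem 4.** *Let Assumptions 1–3 and the detectability and input conditions of Theorem 3 hold. Suppose that all outputs, including those of the liars, are Lipschitz with $\|\dot y_k\|_\infty\le\bar v$, for a known $\bar v$. Then, after a finite time, every honest agent $i$ has $E_s=y_s-y_i$ for all $s\in\mathcal N$.*

*If also $|\mathcal R|\ge2f+1$, then $\hat y_{is}=y_s$ for all $s\in\mathcal N$ after a finite time, and (2) holds.*

The proof is in Section 7.4. The agents may be heterogeneous, and they need neither their neighbors' inputs nor the graph.

## 4. Application A: Nash Equilibrium Seeking with Lying Players

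Player $i$ chooses an action $x_i$ in a nonempty compact convex set $\Omega_i$. Its cost $J_i$ is continuously differentiable and convex in $x_i$. Suppose that the game mapping $\nabla J=\operatorname{col}(\nabla_{x_i}J_i)_{i=1}^N$ is $\mu$-strongly monotone and $L$-Lipschitz on $\Omega=\prod_i\Omega_i$.

Each player observes its own action and those of its neighbors. It offers the observed actions as a zero-padded signal, with $S_j=0$ and $\gamma=\bar v\ge\max_i\operatorname{diam}\Omega_i$.

Player $i$ estimates the action of a nonneighbor $s$ by the median of the relayed reports of all $j$ with $s\in\mathcal M_j$. Let $\hat x^i$ be its estimate of the whole profile. Starting in $\Omega_i$, each honest player follows

$$
\dot x_i=-x_i+\Pi_{\Omega_i}\!\left(x_i-\frac{\mu}{L^2}\nabla_{x_i}J_i(\Pi_\Omega\hat x^i)\right). \tag{11}
$$

**Theorem 5.** *Under Assumptions 1–3, let the liars send arbitrary messages and follow any action trajectories $x_{\mathcal F}$ in their action sets, each with speed at most $\bar v$. Let $x_{\mathcal H}^{\circ}$ solve (11) with exact knowledge of the profile and with the same $x_{\mathcal F}$. Then*

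$$
\lim_{t\to\infty}\|x_{\mathcal H}(t)-x_{\mathcal H}^{\circ}(t)\|=0.
$$

*Consequently, the difference between the two time-averaged costs tends to zero for every player. If $x_{\mathcal F}(t)\to a$, the honest actions converge to the unique Nash equilibrium of the game among the honest players with $x_{\mathcal F}=a$.*

The proof is in Section 7.5. A coalition can still influence the others through its actual play, as it can under full information. Its control over the relayed messages gives it no additional long-run advantage.

## 5. Application B: Collective Decisions in Swarms

The swarm behaviors in [1] involve discrete choices, such as which agents lead and where each follower goes. Agents with slightly different estimates may make incompatible choices. Publication gives all honest agents identical data.

**Corollary 2.** *Under Assumptions 1–3, let each agent propose a $B$-bit integer. After $2N^3+1$ rounds, the honest agents hold the same vector of proposals, with the correct entry for every honest agent. Any deterministic rule applied to this vector gives a common decision. If $N>2f$, its median lies between the smallest and largest honest proposals.*

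The first two claims follow from Corollary 1. The last holds because the honest entries form a majority.

For example, take two groups of $m\ge3$ agents. Each group is a complete graph, and a perfect matching joins the groups. This graph has connectivity $m$, but every agent has only one neighbor outside its group.

Suppose the groups start at two different values. A filter that discards the most extreme value on each side ignores every link between them, so they never agree, even without an attack. This is the obstruction identified in [6]. On the same graph, Theorem 3 and Corollary 2 tolerate $\lfloor(m-1)/2\rfloor$ liars, about a quarter of the swarm.

## 6. Conclusion

On synchronous undirected broadcast networks, omniscience among honest agents is attainable at the classical connectivity threshold, with no knowledge of the graph and at polynomial cost. Relative measurements also reveal the liars' true outputs.

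The design has costs that [1] does not. It needs a common clock, a known input bound and a digital channel, and the observer of Theorem 3 broadcasts up to $N$ times as many real signals. The polynomial bounds are large and have not been optimized. Noise is not treated. Whether polynomial cost is possible at this threshold on directed graphs, or against liars that send different messages to different neighbors, is not settled here.

## 7. Appendix

### 7.1 Proof of Theorem 1

Negating all counters and the tally, and exchanging $a_u$ with $b_u$, turns an execution for $-\beta$ into one for $\beta$. It therefore suffices to treat $\beta=1$.

By Assumption 1 and (5), two honest endpoints of a free link always hold the same counter. Let $\mathcal P$ be the set of unordered pairs in $\mathcal N\setminus\{s,i\}$ with at least one honest member. Each $e\in\mathcal P$ thus has a well-defined counter $q_e$, which remains zero if the link is never present.

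Define

$$
g(q)=\min\{1,\max\{0,1-q/K\}\},\qquad
G(q)=\int_0^q g(\theta)\,d\theta.
$$

The function $g$ is nonincreasing and $1/K$-Lipschitz, with $g(0)=1$ and $g(K)=0$. Hence, for all real $q$ and $d$,

$$
G(q)\le K/2,\qquad
G(q+d)\ge G(q)+g(q)d-\frac{d^2}{2K}. \tag{12}
$$

Consider the potential

$$
\Psi=Y+\sum_{e\in\mathcal P}G(q_e),
$$

which is initially zero. Fix a round, and assign symmetric weights using the counters at its start:

$$
w_{uv}=\begin{cases}
g(q_{uv}),&uv\in\mathcal P\text{ is a current link},\\
1,&uv\text{ is a current link incident to }i,\\
0,&\text{otherwise.}
\end{cases}
$$

All weights lie in $[0,1]$. By (3), $w_{uv}=g(q_{uv})$ on every current link of an honest $u\notin\{s,i\}$, including its links to $s$ and $i$.

Let $d_e$ be the change of $q_e$ in this round. Each agent names only two indices, so $|d_e|\le2$ and $\sum_e|d_e|\le2N$. Thus $\sum_ed_e^2\le4N$. From (5), (12) and $K=4N$,

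$$
\Psi^+-\Psi\ \ge\ \sum_{u\notin\{s,i\}}c_u-\frac12,
\qquad
c_u=\sum_v\sigma_u(v)w_{uv}. \tag{13}
$$

A liar broadcasts a single pair of indices, so $c_u\ge-1$ for every liar. For an honest agent, (4) and the monotonicity of $g$ give

$$
c_u=\max_v w_{uv}-\min_v w_{uv}\ge0,
$$

where $v$ ranges over its current neighbors.

At least $f+1$ of the disjoint paths have only honest interior nodes. Write such a path as $s=u_0,u_1,\dots,u_\ell,u_{\ell+1}=i$. Then

$$
\sum_{k=1}^{\ell}c_{u_k}
\ge\sum_{k=1}^{\ell}\left(w_{u_ku_{k+1}}-w_{u_{k-1}u_k}\right)
=w_{u_\ell i}-w_{su_1}=1.
$$

The interiors are disjoint, so (13) yields

$$
\Psi^+-\Psi\ge(f+1)-f-\tfrac12=\tfrac12.
$$

After $2N^3$ rounds, $\Psi\ge N^3$. On the other hand, (12) gives

$$
\sum_{e\in\mathcal P}G(q_e)\le\binom N2\,2N<N^3.
$$

Therefore $Y>0$. The estimate for each round used only the graph of that round, which proves the time-varying statement as well. ∎

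### 7.2 Proof of Theorem 2

**Step 1: exact copying.** For a given $\pi_u$ and initial value, the inclusion in (6) has a solution on the round. Indeed, its right-hand side is measurable in time, upper semicontinuous in $z_u$, compact convex valued and of linear growth. The solution is unique, since monotonicity of $\operatorname{Sgn}$ gives

$$
\tfrac{d}{dt}\|z-z'\|^2\le2\|S_j\|\,\|z-z'\|^2
$$

for any two solutions.

Suppose that $\pi_u$ is continuous at the start of the round, and is absolutely continuous with $\|\dot\pi_u-S_j\pi_u\|_\infty\le\gamma$ during it. Then $\pi_u$ itself solves (6). Hence $z_u=\pi_u$ throughout the round.

**Step 2: honest links survive.** Within any round, the variable of an honest agent satisfies $\|\dot z_u-S_jz_u\|_\infty\le\gamma$, whatever its predecessor sends. Honest agents agree on the routes, so by Step 1 an honest successor passes every test.

Thus every $\widehat{\mathcal G}_m$ contains all edges of $\mathcal G$ between honest agents. For $m\ge1$, every edge of $\widehat{\mathcal G}_m$ with an honest endpoint is a real link, because that endpoint listed it. The relays and tests of honest agents can therefore be carried out.

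**Step 3: few epochs are exceptional.** Call epoch $m\ge1$ *quiet* if no test by an honest agent fails in it. Call epoch $m\ge2$ *good* if epochs $m-1$ and $m$ are quiet and $\widehat{\mathcal G}_{m-1}=\widehat{\mathcal G}_m$.

By Step 2, only edges incident to $\mathcal F$ can fail a test or be removed from $\widehat{\mathcal G}_1$. There are at most $|\mathcal F|N$ such edges. An edge that fails a test in epoch $m$ is omitted from the list published in epoch $m+1$, and is absent from $\widehat{\mathcal G}_{m+2}$.

Hence at most $2|\mathcal F|N$ epochs are not quiet, and each of them prevents at most two epochs from being good. The graph changes at most $|\mathcal F|N$ times after $\widehat{\mathcal G}_1$. At most $5|\mathcal F|N$ epochs $m\ge2$ are therefore not good.

**Step 4: corrupting a route takes two liars.** Let $m$ be a good epoch starting at or after $t_0+2\Delta$, and let $i\ne j$ be honest. Number the rounds of epochs $m-1$ and $m$ consecutively from $1$. Consider a route

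$$
j=u_0,u_1,\dots,u_\ell,i
$$

without two consecutive liars. We claim that, within these two epochs, $z_{u_k}=r_j$ from round $k+1$ onward.

For $k=0$, this follows from (8) and Step 1. Suppose it holds for $k-1$. Then $z_{u_{k-1}}$ equals $r_j$ from round $k$ onward, and is continuous at the start of every later round. There are two cases.

- If $u_k$ is honest, Step 1 gives $z_{u_k}=r_j$ in those later rounds.
- If $u_k$ is a liar, then $u_{k-1}$ is honest and tests it in those rounds. The epochs are quiet, so again $z_{u_k}=r_j$. By Assumption 1, this is also the signal received by the next node.

The claim follows. An epoch has more than $N$ rounds, so the route delivers $r_j$ throughout epoch $m$.

**Step 5: the median.** If $i$ and $j$ are adjacent, their edge is the only route, and Step 4 applies. Otherwise, Assumption 3 gives at least

$$
2f+1-|\mathcal F|\ge|\mathcal F|+1
$$

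disjoint paths between them that contain only honest agents. These paths lie in $\widehat{\mathcal G}_m$, so the maximum family also has at least $|\mathcal F|+1$ routes.

The routes are disjoint and their endpoints are honest. At most $|\mathcal F|/2$ of them can thus contain two liars. By Step 4, more than half deliver $r_j$, and (7) equals $r_j$. ∎

### 7.3 Proof of Theorem 3

*Part 1.* For honest $j$, the error $r_j-x_j$ is governed by the Hurwitz matrix $A_j+L_jC_j$ and does not depend on any message. Moreover,

$$
\|\dot r_j-A_jr_j\|_\infty\le\bar u+\|L_jC_j(r_j-x_j)\|_\infty.
$$

Since $\gamma>\bar u$, condition (8) holds after a finite time. Theorem 2 gives the result.

*Part 2.* By Menger's theorem, some nonadjacent agents $s$ and $i$ are separated by a set $\mathcal C$ of at most $2f$ other agents. Split $\mathcal C$ into $\mathcal C_0$ and $\mathcal C_1$, each of size at most $f$. Let $\mathcal S$ be the component of $s$ after deleting $\mathcal C$, and put $\mathcal T=\mathcal N\setminus(\mathcal S\cup\mathcal C)$, so that $i\in\mathcal T$.

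Take two plant trajectories from zero initial states. In trajectory $0$, all inputs vanish. In trajectory $1$, only $u_s$ is nonzero, and it is an admissible constant with $B_su_s\ne0$. The difference between the two states of $s$ does not tend to zero, since otherwise its derivative would tend to $B_su_s\ne0$.

Given an observer, form two copies $\mathcal S^0$ and $\mathcal S^1$ of its nodes in $\mathcal S$, and one copy of every other node. Connect them as follows, for $a=0,1$.

- Nodes in $\mathcal S^a\cup\mathcal C_a$ receive the local data of trajectory $a$. They hear their neighbors in $\mathcal S$ through the copy $\mathcal S^a$.
- Nodes in $\mathcal T$ receive their local data, which are the same in both trajectories. They have no neighbors in $\mathcal S$.
- Every neighbor outside $\mathcal S$ is heard through its only copy.

Take a solution of this interconnection. For each $a$, the nodes in $\mathcal S^a\cup\mathcal C_a\cup\mathcal T$ form an execution on $\mathcal G$ with trajectory $a$ and liars $\mathcal C_{1-a}$. Each liar sends a single transmission to all its neighbors, so Assumption 1 holds.

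Agent $i$ produces the same estimate of the honest agent $s$ in both executions. That estimate cannot converge to both trajectories. ∎

### 7.4 Proof of Theorem 4

Honest reports are Lipschitz with constant $2\bar v$ in the maximum norm. By Theorem 2, after a finite time every honest agent $i$ has $\hat\rho_j=\rho_j$ for all honest $j$. Nothing is assumed about its copies of the other reports.

From then on, every edge between honest agents is confirmed. A confirmed pair with an honest endpoint carries the true output difference in both directions. The sum along a confirmed path is therefore correct unless the path contains two consecutive liars.

For an honest nonneighbor $j$, the maximum family has at least $|\mathcal F|+1$ paths, of which at most $|\mathcal F|/2$ contain two liars. Hence $D_j=y_j-y_i$ for every honest $j$.

An agent $s\ne i$ that is not adjacent to $i$ has at least $2f+1$ neighbors, by Assumption 3. The list in (10) thus has at least $f+1$ entries from honest agents. Each equals

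$$
(y_j-y_i)-(y_j-y_s)=y_s-y_i.
$$

There are at most $f$ other entries, so $E_s=y_s-y_i$. For $s=i$ and $s\in\mathcal M_i$, this holds by definition.

If $|\mathcal R|\ge2f+1$, the same count gives $E_0=-y_i$, and so $\hat y_{is}=y_s$. Before this time, the decoded signals are measurable and locally bounded, so the state of (9) remains finite. Afterwards, (9) receives the true output, and the proof of Theorem 3, Part 1, applies to the second signal. ∎

### 7.5 Proof of Theorem 5

Equation (11) keeps $x_i$ in $\Omega_i$, with speed at most $\operatorname{diam}\Omega_i\le\bar v$. All honest reports therefore satisfy (8). By Theorem 2 and the count used for (10), every honest player has $\hat x^i=x$ after some finite time $t_1$.

Strong monotonicity and Lipschitz continuity make

$$
T(x)=\Pi_\Omega\!\left(x-\frac{\mu}{L^2}\nabla J(x)\right)
$$

a contraction on $\Omega$, with constant $\lambda=\sqrt{1-\mu^2/L^2}<1$. For $t\ge t_1$, both $x_{\mathcal H}$ and $x_{\mathcal H}^{\circ}$ solve

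$$
\dot\xi=-\xi+T_{\mathcal H}(\xi,x_{\mathcal F}(t)).
$$

Their distance thus decays at least as fast as $e^{-(1-\lambda)(t-t_1)}$. The claim on time-averaged costs follows from uniform continuity of the costs on $\Omega$.

Finally, $T_{\mathcal H}(\cdot,a)$ has a unique fixed point $\xi_a$. By convexity of each cost in the player's own action, the fixed points are exactly the Nash equilibria of the reduced game. For almost all $t\ge t_1$,

$$
\tfrac{d}{dt}\|x_{\mathcal H}-\xi_a\|
\le-(1-\lambda)\|x_{\mathcal H}-\xi_a\|+\lambda\|x_{\mathcal F}-a\|.
$$

Hence $x_{\mathcal F}\to a$ implies $x_{\mathcal H}\to\xi_a$. ∎

## References

[1] G. Cao, X. Yin, Distributed omniscient observers for multi-agent systems: Design and applications, arXiv:2602.07300, 2026.

[2] R. Zhao, G. Yang, T. Parisini, B. Chen, Distributed unknown input observer design: A geometric approach, arXiv:2603.18335, 2026.

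[3] D. Dolev, The Byzantine generals strike again, *Journal of Algorithms* 3 (1982).

[4] S. Sundaram, C. N. Hadjicostis, Distributed function calculation via linear iterative strategies in the presence of malicious agents, *IEEE Transactions on Automatic Control* 56 (2011).

[5] F. Pasqualetti, A. Bicchi, F. Bullo, Consensus computation in unreliable networks: A system theoretic approach, *IEEE Transactions on Automatic Control* 57 (2012).

[6] H. J. LeBlanc, H. Zhang, X. Koutsoukos, S. Sundaram, Resilient asymptotic consensus in robust networks, *IEEE Journal on Selected Areas in Communications* 31 (2013).

[7] A. Mitra, S. Sundaram, Byzantine-resilient distributed observers for LTI systems, *Automatica* 108 (2019), arXiv:1802.09651.

[8] D. Gadjov, L. Pavel, An algorithm for resilient Nash equilibrium seeking in the partial information setting, *IEEE Transactions on Control of Network Systems* 10 (2023).

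[9] D. Dolev, Unanimity in an unknown and unreliable environment, *Proc. FOCS*, 1981.

[10] S. Bonomi, G. Farina, S. Tixeuil, Multi-hop Byzantine reliable broadcast with honest dealer made practical, *Journal of the Brazilian Computer Society* 25 (2019).

[11] M. S. Khan, S. S. Naqvi, N. H. Vaidya, Exact Byzantine consensus on undirected graphs under local broadcast model, *Proc. PODC*, 2019.

[12] M. Burmester, Y. Desmedt, Secure communication in an unknown network using certificates, *Proc. ASIACRYPT*, 1999.

[13] B. Awerbuch, T. Leighton, Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks, *Proc. STOC*, 1994.

[14] Y. Afek, B. Awerbuch, E. Gafni, Y. Mansour, A. Rosén, N. Shavit, Slide: The key to polynomial end-to-end communication, *Journal of Algorithms* 22 (1997).

[15] W. Ben-Ameur, P. Bianchi, J. Jakubowicz, Robust distributed consensus using total variation, *IEEE Transactions on Automatic Control* 61 (2016).

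[16] S. Marti, T. J. Giuli, K. Lai, M. Baker, Mitigating routing misbehavior in mobile ad hoc networks, *Proc. MobiCom*, 2000.

[17] Z. Beerliová-Trubíniová, M. Hirt, Efficient multi-party computation with dispute control, *Proc. TCC*, 2006.

[18] M. Nesterenko, S. Tixeuil, Discovering network topology in the presence of Byzantine faults, *IEEE Transactions on Parallel and Distributed Systems* 20 (2009).
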